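# Optimal Endogenous Growth with Exhaustible Resources under Isoelastic Utility, Population Change and Arbitrary Returns to Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the model of Aseev, Besov and Kaniovski, in which an exhaustible resource enters Cobb–Douglas technologies for both output and research, and there is no physical capital. They solved it for logarithmic utility, a constant population and a knowledge exponent $\theta\in(0,1]$. We allow every isoelastic utility, every real $\theta$ and every constant population growth rate $n>-\rho$, where $\rho>0$ is the discount rate. We find a necessary and sufficient condition for an optimal policy with finite knowledge to exist for all initial stocks. Under this condition the optimal policy is unique, the share of labor in research is monotone in time, and the long-run growth rate is explicit outside a knife-edge set of parameters. Outside that set, a single inequality, independent of the curvature of utility, decides whether per capita consumption grows without bound. The proofs reduce the problem to a planar system and do not require the problem to be concave.

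**JEL classification:** C61; O38; Q01; Q56

**Mathematics Subject Classification:** 49K15; 49L20; 91B62

**Keywords:** optimal economic growth, exhaustible resources, infinite-horizon optimal control, optimal synthesis

## 1 Introduction

Research can offset the depletion of a resource, but research may need the same resource. When will a planner who faces this trade-off choose permanent growth?

Aseev, Besov and Kaniovski [1, 2] answered this question in a version of the model of Jones [11] with logarithmic utility, a constant population and a knowledge exponent $\theta\in(0,1]$. Their main theorem [1, Theorem 3] describes the optimal policy from every initial state. It implies that growth persists only if $\theta=1$ and research uses no resource. Later work added the possibility of a technological jump [4] and treated a related model with physical capital [3].

Population growth and increasing returns are known to change the picture. Groth and Schou [9] showed in a one-sector model that depletion can offset the explosive effect of increasing returns, and that stable growth then requires a growing population. Groth [7, 8] derived conditions for balanced growth when the resource is an input to research, and Bretschger [5] studied population growth with a resource that is essential in all sectors. Le and Le Van [12] proved existence, uniqueness and convergence of the optimal path in a different model with research and resources. These models are not special cases of ours, and we claim no novelty for the form of the balanced growth rate. To our knowledge, none of these works gives an exact existence criterion or the global optimal policy for the model of [1] beyond its original assumptions.

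We do so for every isoelastic utility, every real $\theta$, and every constant rate of population change $n>-\rho$. Theorem 1 states exactly when an optimal policy exists for all initial stocks, including all boundary cases. Whenever this condition holds, Theorem 2 describes the unique optimal policy and contains [1, Theorem 3] as a special case. Theorem 3 then gives the criterion for sustainable growth. In particular, optimal growth can be sustainable even though research needs the resource and has decreasing returns to knowledge.

The key observation is that, while research is active, the optimality conditions form a planar system whose nullclines are straight lines. We construct the relevant orbits and verify their optimality directly. The scalar state variable is taken from [1], and the use of ratio variables in resource models goes back at least to Stiglitz [13].

Section 2 states the problem. Section 3 formulates the existence criterion and proves its necessity. Sections 4 and 5 introduce and analyze the planar system. Section 6 proves sufficiency and describes the optimal policy. Section 7 summarizes the results.

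## 2 The model

The population is $L(t)=L_0e^{nt}$. A share $l(t)\in[0,1)$ works in research. The resource flows $R_1(t)>0$ and $R_2(t)\ge0$ go to production and research, respectively. Output $Y$ is consumed, so per capita consumption is $c=Y/L$. Problem (P) is
$$
Y=A^\kappa[(1-l)L]^\alpha R_1^{1-\alpha},\qquad \dot A=A^\theta(lL)^\eta R_2^{1-\eta},\qquad A(0)=A_0,\tag{1}
$$
$$
\int_0^\infty(R_1+R_2)\,dt\le S_0,\qquad J=\limsup_{t_1\to\infty}\int_0^{t_1}e^{-\rho t}U(c(t))\,dt\to\max .
$$
Here $U(c)=c^{1-\sigma}/(1-\sigma)$ for $\sigma\ne1$ and $U(c)=\ln c$ for $\sigma=1$. Throughout,
$$
\alpha\in(0,1),\quad \eta\in(0,1],\quad \theta\in\mathbb R,\quad \kappa,\sigma,\rho,A_0,S_0,L_0>0,\quad n>-\rho .
$$
If utility is weighted by population size, then $\rho+n$ is the rate of pure time preference, so the last inequality says that this rate is positive. A factor with exponent zero is always read as 1.

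A *process* consists of measurable controls satisfying the constraints, together with a solution $A$ that is finite on $[0,\infty)$. Finiteness is automatic for $\theta\le1$. A process is *optimal* if its value of $J$ is finite and maximal. Controls that agree almost everywhere are identified.

Put
$$
\beta=1-\eta,\quad \mu=1-\theta,\quad \gamma=1-\sigma,\quad \delta=1-(1-\alpha)\gamma=\sigma+\alpha\gamma>0,\quad N=\rho+n .
$$
Let $S(t)=S_0-\int_0^t(R_1+R_2)\,ds>0$ be the remaining stock, and set
$$
x=L^\eta S^\beta A^{-\mu},\qquad Z=A^\kappa(S/L)^{1-\alpha},\qquad u=R_1/S,\qquad v=R_2/S .
$$
We write $x_0=x(0)$. Then $c=Z(1-l)^\alpha u^{1-\alpha}$, and with $q=\dot A/A=xl^\eta v^\beta$ we have
$$
\dot x/x=\eta n-\beta(u+v)-\mu q,\qquad \dot Z/Z=\kappa q-(1-\alpha)(u+v+n).\tag{2}
$$

## 3 Preliminary discussion

The results are expressed through the constants
$$
\nu=\frac N\delta-n,\qquad g_0=-\frac{(1-\alpha)N}{\delta},\qquad \chi=\eta n-\beta\nu,
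$$
$$
D=\mu\delta-\beta\gamma\kappa,\qquad \Delta=\mu\delta\nu-\gamma\kappa\eta n,\qquad G=\kappa(\eta n-\beta\rho)-(1-\alpha)\mu N .
$$
The numbers $\nu$ and $g_0$ will be the depletion rate and the growth rate of $c$ in an economy that does no further research. Expanding the definitions gives
$$
\begin{gathered}
\delta\nu=\rho+(1-\alpha)\gamma n,\qquad \delta\chi=\delta n-\beta N=\eta N-\delta\nu,\qquad \Delta=D\nu-\gamma\kappa\chi,\\
\eta nD=\beta\Delta+\mu\delta\chi,\qquad \Delta+nD=\mu N-\gamma\kappa n,\qquad G=\kappa\chi+g_0D,\qquad \gamma G=\rho D-\Delta .
\end{gathered}\tag{3}
$$

We say that *condition* (C) holds if one of the following is true:

- **(C1)** $\theta\le1$, $n\le0$ and $\nu>0$; if $\theta=\eta=1$ and $n=0$, then also $\gamma\kappa L_0<\rho$.
- **(C2)** $\theta\le1$, $n>0$ and $\Delta>0$.
- **(C3)** $\theta\le1$, $n>0$, $\Delta=0$, and either $\chi\le0$, or $\sigma=1$ and $\eta n<\rho$.
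- **(C4)** $\theta>1$ and $D\ge0$, that is, $(\theta-1)\delta\le\kappa(1-\eta)(\sigma-1)$.

**Theorem 1 (existence and uniqueness).** *If* (C) *holds, then* (P) *has exactly one optimal process for every $A_0,S_0>0$. If* (C) *fails and $\theta\le1$, then there is no optimal process for any $A_0,S_0$. If* (C) *fails and $\theta>1$, then there is no optimal process when $x_0$ is sufficiently large.*

The first assertion is proved in Section 6. The other two are Lemmas 1 and 2. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote comparisons up to positive constant factors.

**Lemma 1.** *Let $\theta\le1$ and let* (C) *fail. Then $\sup J=+\infty$ if $\sigma\le1$, and $J=-\infty$ for every process if $\sigma>1$.*

*Proof.* Let $\varepsilon>0$ be small. The implicit constants do not depend on $\varepsilon$ or $t$.

Suppose $n\le0$. Then $\gamma>0$. Take $R_1=\varepsilon S_0e^{-\varepsilon t}$ and $R_2=0$. If $\nu\le0$, the choice $l=0$ gives $J\gtrsim\varepsilon^{-\delta}$. If $\theta=\eta=1$, $n=0$ and $\gamma\kappa L_0\ge\rho$, the choice $l=1-\varepsilon$ gives $J\gtrsim\varepsilon^{\gamma-1}$.

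Suppose $n>0$ and $\gamma\ge0$. Take $l=1/2$ and $R_1=R_2=\frac12\varepsilon S_0e^{-\varepsilon t}$.

- If $\mu=0$ and $\gamma>0$, then $\ln A$ grows exponentially and $J=+\infty$.
- If $\gamma=0$, then $\Delta=\mu\rho$, so failure of (C) means $\mu=0$ and $\eta n\ge\rho$. Hence $\int_0^\infty e^{-\rho t}\ln(A/A_0)\,dt=\rho^{-1}\int_0^\infty e^{-\rho t}q\,dt\gtrsim\varepsilon^{-\eta}$. The other terms of $J$ are $O(|\ln\varepsilon|)$.
- If $\mu,\gamma>0$, then $A^\mu\gtrsim\varepsilon^\beta e^{(\eta n-\beta\varepsilon)t}$ for $t\ge1$, and so
$$
e^{-\rho t}c^\gamma\gtrsim e^{-\Delta t/\mu}(\varepsilon e^{-\varepsilon t})^{1-D/\mu}.
$$
For $\Delta<0$ this gives $J=+\infty$. For $\Delta=0$ and $\chi>0$, (3) gives $D>0$, and $J\gtrsim\varepsilon^{-D/\mu}$.

Finally, suppose $n>0$ and $\gamma<0$. Then $\Delta\le0$, which forces $\mu>0$. By Hölder's inequality, every process satisfies $A^\mu\lesssim e^{\eta nt}$. Hence $e^{-\rho t}c^\gamma\gtrsim R_1^{(1-\alpha)\gamma}$. Since $R_1\le1$ on a set of infinite measure, $J=-\infty$. ∎

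**Lemma 2.** *Let $\theta>1$ and $D<0$. For sufficiently large $x_0$ there is no optimal process.*

*Proof.* Here the implicit constants depend only on $\alpha,\eta,\theta,\kappa,\sigma,\rho,n$.

Fix $\bar q>0$ with $|\mu|\bar q\ge2\beta-\eta n$ and $\kappa\bar q\ge(1-\alpha)(2+n)$. From a state with $x\ge2\bar q$, the controls $u=v=1$, $l=(\bar q/x)^{1/\eta}$ give $q=\bar q$. By (2), they keep $x$ and $Z$ nondecreasing, and $c\ge Z/2$. Call this the *tail policy*.

Put $T=x^{-1/\eta}$. For $t,\tau\in[0,1]$, Hölder's inequality gives
$$
1-\Bigl(\frac{A(t+\tau)}{A(t)}\Bigr)^{\mu}=|\mu|A(t)^{-\mu}\int_t^{t+\tau}(lL)^\eta R_2^\beta\,ds\lesssim\Bigl(\frac{\tau}{T(t)}\Bigr)^\eta .\tag{4}
$$
For $l=1/2$ and $R_1=R_2=S(t)/(3\tau)$, the integral term is $\asymp(\tau/T(t))^\eta$. Thus, if $T(t)\le T_0$ for a small constant $T_0$, these controls with a suitable $\tau\asymp T(t)$ make $A$ explode before $t+\tau$. Switching to the tail policy just before the explosion produces a process whose subsequent consumption is arbitrarily large. For $\sigma\le1$ this proves $\sup J=+\infty$ when $T(0)\le T_0$.

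Now let $\sigma>1$, so that $\delta>1$, and suppose that an optimal process exists. Write
$$
\mathcal E(t)=\int_t^\infty e^{-\rho s}c^\gamma\,ds,\qquad S_1(t)=\int_t^\infty R_1\,ds\le S(t).
$$
Consider $t\le1$ with $T(t)\le T_0$. Comparison with the processes just described gives $\mathcal E\lesssim Z^\gamma T^\delta$ at time $t$. If $\tau\le1$ and $A(t+\tau)\le2A(t)$, Jensen's inequality gives, at time $t$,
$$
\mathcal E\gtrsim Z^\gamma\tau^\delta(S/S_1)^{\delta-1}.
$$
By (4), the hypothesis holds for some $\tau\asymp T(t)$. Therefore $S_1\asymp S$ and $\mathcal E\asymp Z^\gamma T^\delta$. The same two bounds show, for small $T_0$, that $A$ doubles within a time $\lesssim T(t)$.

With $l$ and $R_2$ fixed, $R_1$ minimizes an integral of the form $\int wR_1^{1-\delta}$ subject to a bound on $\int R_1$. By the equality case of Hölder's inequality, $R_1$ is proportional to $wR_1^{1-\delta}=e^{-\rho t}c^\gamma$. So $\mathcal E/S_1$ is constant. Consequently $A^{\gamma\kappa}(T/S)^\delta$ stays comparable to its initial value. Since $T=(T/S)^\beta L^{-\eta}A^\mu$, we obtain
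$$
T(t)\asymp T(0)\,(A(t)/A_0)^{D/\delta}.
$$
If $T(0)$ is small, this estimate and continuity keep $T\le T_0$ on $[0,1]$. The passage from $2^jA_0$ to $2^{j+1}A_0$ then takes a time $\lesssim T(0)2^{jD/\delta}$. These times sum to less than 1, which contradicts $A(1)<\infty$. ∎

We record the consequences of (C) that will be needed.

**Lemma 3.** *Assume* (C).

1. *If $n\le0$ or $\chi\le0$, then $\nu>0$.*
2. *If $\chi\ge0$, then $n,D,\Delta\ge0$. If $\chi>0$, then $n>0$, and $\Delta=0$ occurs only for $\theta=\sigma=1$ and $\eta n<\rho$.*
3. *$\beta\kappa+(1-\alpha)\mu\ge0$.*

*Proof.* Note that (C4) forces $\beta>0$ and $\gamma<0$.

(1) For $n\le0$, use (C1) or the first identity in (3). For $n>0$ and $\chi\le0$, use $\beta\nu\ge\eta n$.

(2) If $n\le0$ and $\chi\ge0$, part 1 gives $n=\beta=\chi=0$. Then $\mu\ge0$, $\Delta=\mu\rho$ and $D=\mu\delta$. If $n>0$ and $\theta\le1$, use (C2), (C3) and $\eta nD=\beta\Delta+\mu\delta\chi$. If $n>0$ and $\theta>1$, use $\Delta=D\nu-\gamma\kappa\chi$ when $\nu\ge0$, and the definition of $\Delta$ when $\nu<0$.

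(3) This is clear for $\mu\ge0$. Otherwise use $\delta[\beta\kappa+(1-\alpha)\mu]=\beta\kappa+(1-\alpha)D$. ∎

## 4 Reduction to a planar system

For $p,m>0$ put
$$
l=\max\{1-m,0\},\qquad k(m)=\mu l+\frac{\beta\kappa m}{\alpha},\qquad h(m)=\gamma\kappa l+\frac{\delta\kappa m}{\alpha}.
$$
Let $\omega(m)=\sigma\ln m$ for $m\le1$ and $\omega(m)=\delta\ln m$ for $m\ge1$. Consider the system
$$
\dot p=k(m)-np,\qquad \frac{d}{dt}\omega(m)=\frac{h(m)}p-N .\tag{5}
$$
It is locally Lipschitz in the coordinates $(p,\omega)$. While research is active, $m$ will be the share of labor in production and $1/p=q/l$ the productivity of research labor. For $m<1$, (5) is a Lotka–Volterra system in the variables $1/p$ and $m/p$. We will not need to derive it from the maximum principle, since optimality will be verified directly.

Along a solution of (5), let $W>0$ solve $\dot W=(n-z)W$, where $z=\kappa m/(\alpha p)$. Define
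$$
E=\frac{mW}\alpha,\qquad I=\frac{lW}\eta,\qquad K=\frac{pW}\eta,\qquad
g=\begin{cases}(\kappa/p-N)/\sigma,&m<1,\\ g_0,&m\ge1.\end{cases}\tag{6}
$$
Here $E$, $I$ and $K$ will be the present values of consumption, research spending and the knowledge stock.

Call a solution *regular* if it exists for all $t\ge0$ and $E,I,K$ are integrable on $[0,\infty)$. For a regular solution put
$$
\mathcal E=\int_t^\infty E\,ds,\qquad \mathcal I=\int_t^\infty I\,ds,\qquad \Sigma=(1-\alpha)\mathcal E+\beta\mathcal I,\qquad \phi=\mathcal I/\mathcal E,
$$
$$
\Pi=\eta I-(1-\alpha)E+n[\eta\mathcal I-(1-\alpha)\mathcal E].
$$
Also let $\Lambda=\delta\nu/\eta$.

**Lemma 4.** *Along a regular solution, $gE$ is integrable and*
$$
\dot E=(\gamma g-\rho)E,\qquad K=\kappa\mathcal E-\mu\mathcal I,\qquad \Pi=\int_t^\infty gE\,ds,\qquad (h(m)-\Lambda p)W=\Delta\mathcal I .\tag{7}
$$

*Proof.* For $m<1$ we have $h(m)/p=\gamma\kappa/p+\sigma z$, and for $m\ge1$ we have $h(m)/p=\delta z$. Substituting in $\dot E/E=\dot m/m+n-z$ gives the first identity. In particular,
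$$
g=\kappa/p+\dot E/E-n\quad(m<1),\qquad \dot E/E=-\nu\quad(m\ge1).\tag{8}
$$
Since $W\le\alpha E+\eta I$ is integrable and $\kappa E/p=nW-\dot W$, the functions $E/p$ and $gE$ are integrable.

Differentiation gives $\dot K=\mu I-\kappa E$. It also gives $\dot\Pi=-gE$: use (8), noting that $\eta I-(1-\alpha)E=W-E$ for $m<1$. An integrable function with integrable derivative tends to zero. Hence $E$, $K$ and $\Pi$ tend to zero, which proves the second and third identities.

The function $E+\gamma\Pi-\rho\mathcal E$ has zero derivative and zero limit. Therefore
$$
\delta E+\gamma\eta I=\delta\nu\mathcal E-\gamma\eta n\mathcal I .
$$
The last identity follows because $hW=\kappa(\delta E+\gamma\eta I)$ and $\Lambda pW=\delta\nu K$. ∎

To each point of a regular orbit we attach the numbers
$$
X=p^{-\eta}\Bigl(\frac{\Sigma}{\beta K}\Bigr)^\beta=p^{-\eta}\Bigl(\frac{1-\alpha+\beta\phi}{\beta(\kappa-\mu\phi)}\Bigr)^\beta,\qquad u=\frac{(1-\alpha)E}\Sigma,\qquad v=\frac{\beta I}\Sigma .\tag{9}
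$$
They do not depend on the normalization of $W$.

**Lemma 5.** *A regular solution with $X(0)=x_0$ generates a process in* (P) *by*
$$
l=\max\{1-m,0\},\qquad R_1=\frac{(1-\alpha)S_0E}{\Sigma(0)},\qquad R_2=\frac{\beta S_0I}{\Sigma(0)} .
$$
*This process has finite welfare and satisfies $x=X$, $q=l/p$ and $\dot c/c=g$.*

*Proof.* These controls give $S=S_0\Sigma/\Sigma(0)$, so $R_1/S$ and $R_2/S$ are the numbers $u,v$ in (9). Define $A=A_0\exp\int_0^t(l/p)\,ds$. Then
$$
\dot X/X=-\dot p/p-\beta\dot W/W-\beta(u+v)=\eta n-\mu l/p-\beta(u+v),
$$
so $X=L^\eta S^\beta A^{-\mu}$. Moreover $Xl^\eta v^\beta=p^{-\eta}l^\eta(I/K)^\beta=l/p$. Thus $A$ solves (1).

For $m<1$,
$$
\dot c/c=\kappa l/p+\alpha\dot m/m+(1-\alpha)(\dot E/E-n)=\kappa/p+\dot E/E-n=g .
$$
For $m\ge1$, $\dot c/c=-(1-\alpha)(\nu+n)=g_0$.

By (7) we may normalize $W$ so that $E=e^{-\rho t}c^\gamma$. Welfare is then finite for $\gamma\neq0$. For $\gamma=0$ it is finite because $e^{-\rho t}g$ is integrable. ∎

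We keep this normalization. Let $V(t)=\int_t^\infty e^{-\rho s}U(c)\,ds$ and define $\psi>0$ by
$$
V=\rho^{-1}e^{-\rho t}U(Z\psi).\tag{10}
$$
Since $c(t+s)/Z(t)$ is determined by $(p(t),m(t))$ and $s$, the number $\psi$ depends only on the current point of the orbit. For every $\gamma$ we have $\mathcal E=\rho^{-1}e^{-\rho t}(Z\psi)^\gamma$. Introduce the Hamilton–Pontryagin function
$$
\begin{aligned}
\mathcal H(x,\psi,\phi;l,u,v)={}&\rho\bigl[U\bigl((1-l)^\alpha u^{1-\alpha}/\psi\bigr)-U(1)\bigr]+(\kappa-\mu\phi)xl^\eta v^\beta\\
&-(1-\alpha+\beta\phi)(u+v)+n(\eta\phi-1+\alpha).
\end{aligned}
$$

**Lemma 6.** *At a point of a regular orbit, the maximum of $\mathcal H(X,\psi,\phi;\cdot)$ over $[0,1)\times(0,\infty)\times[0,\infty)$ is zero. It is attained only at the controls $(l,u,v)$ of that point. Along the orbit, $\dot\psi/\psi=\phi\dot X/X$.*

*Proof.* Integration by parts and (7) give $e^{-\rho t}U(c)=\rho V-\Pi$, an identity of the type found by Weitzman [14]. At the controls of the point, therefore,
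$$
\mathcal E\mathcal H=[e^{-\rho t}U(c)-\rho V]+\Pi=0 .
$$

Let $\widehat W=\alpha E/(1-l)=\max\{m,1\}W$. For trial controls $(l',u',v')$, the function $\mathcal E\mathcal H$ equals a constant plus
$$
\bigl[e^{-\rho t}U\bigl(Z(1-l')^\alpha u'^{\,1-\alpha}\bigr)+\widehat Wl'-\Sigma u'\bigr]+\bigl[(Wl'/\eta)^\eta(\Sigma v'/\beta)^\beta-\widehat Wl'-\Sigma v'\bigr].
$$
The first bracket is strictly concave in $(l',u')$ and stationary at $(l,u)$. The second is nonpositive by the weighted arithmetic–geometric mean inequality, and it vanishes at $(l,v)$. For $l'=l$ it is strictly concave or strictly decreasing in $v'$. This proves the statement about the maximum.

Finally, by (2), any process and any positive absolutely continuous function $\psi(t)$ satisfy
$$
\frac d{dt}\bigl[\rho^{-1}e^{-\rho t}U(Z\psi)\bigr]+e^{-\rho t}U(c)=\rho^{-1}e^{-\rho t}(Z\psi)^\gamma\bigl[\mathcal H+\dot\psi/\psi-\phi\dot x/x\bigr].\tag{11}
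$$
Along the generated process both the left-hand side and $\mathcal H$ vanish. ∎

## 5 Analysis of the planar system

Assume (C). Let $\mathcal X=(0,\infty)$, except that $\mathcal X=(0,\rho/(\gamma\kappa))$ when $\theta=\eta=1$, $n=0$ and $\gamma>0$. In that exceptional case $x\equiv L_0\in\mathcal X$ along every process.

We construct a curve $\Gamma$, made up of regular orbits, which is the graph of a continuous increasing function $m(p)$. We then show that $X$ maps $\Gamma$ bijectively onto $\mathcal X$.

Put $F=h(m)-Np$, so that $\dot m$ has the sign of $F$. Since $\delta k-\beta h=Dl$, we have
$$
\delta\,[k(m)-np]=Dl+\beta F-\delta\chi p .\tag{12}
$$
If $\chi\le0$, then $\nu>0$, and the ray
$$
\Gamma_0=\{m\ge1,\ z=\nu/\eta\}
$$
is forward invariant, with $\dot p/p=\dot m/m=-\chi/\eta$. On it $I=0$, and $E$ and $K$ are proportional to $e^{-\nu t}$. So its orbits are regular, with $\phi=v=0$ and $u=\nu$. Its endpoint is $(\bar p,1)$, where $\bar p=\kappa\eta/(\alpha\nu)$. There $X$ takes the value
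$$
\bar x=\frac1\kappa\Bigl(\frac{\alpha\nu}{\eta}\Bigr)^\eta\Bigl(\frac{1-\alpha}{\beta}\Bigr)^\beta .\tag{13}
$$

By Lemma 3, the following four cases are exhaustive.

**Case I: $\chi\ge0$, $\Delta>0$.** On $[0,1]$ the functions $k$ and $h$ are affine, with slopes $k'$ and $h'=\kappa\sigma/\alpha>0$. By (3),
$$
Nk(m)-nh(m)=(\Delta+nD)\,l-\delta\kappa\chi m/\alpha .
$$
This is positive at $m=0$ and nonpositive at $m=1$. Hence $Nk'<nh'$, and there is a unique zero $m_*\in(0,1]$, given by
$$
l_*=1-m_*=\frac{\delta\kappa\chi}{\delta\kappa\chi+\alpha(\Delta+nD)} .\tag{14}
$$
The two nullclines meet at the *vertex* $(p_*,m_*)$, where $p_*=h(m_*)/N$.

If $\chi=0$, then $D=\Delta/\nu>0$ and the vertex is $(\bar p,1)$. If $\chi>0$, then (12) gives $\delta\chi p_*=Dl_*$. Thus $p_*=0$ if $D=0$. If $D>0$, then $p_*>0$, and the relation $\gamma\kappa l/p+\delta z=N$ shows that at the vertex
$$
l/p=\delta\chi/D,\qquad z-n=\Delta/D>0,\qquad g=g_0+\kappa\chi/D=G/D .\tag{15}
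$$

Write $P=p-p_*$ and $\zeta=(m-m_*)/P$. For $m\le1$, system (5) gives
$$
\dot P=-(n-k'\zeta)P,\qquad \dot m=\frac m{\sigma p}(h'\zeta-N)P,\qquad \dot\zeta=\frac m{\sigma p}(h'\zeta-N)+\zeta(n-k'\zeta).\tag{16}
$$
Since $n\ge0$ and $Nk'<nh'$, we have $n-k'\zeta>0$ for $0<\zeta\le N/h'$. Therefore $\dot\zeta<0$ at $\zeta=0$ and $\dot\zeta>0$ at $\zeta=N/h'$. The cone $0<\zeta<N/h'$ is thus backward invariant as long as $m\le1$. Inside it, $p$ and $m$ move strictly toward the vertex.

We now use Ważewski's argument (see [10]). Cut the cone by a line $p=p_0>0$ close to the vertex, on the left if $p_*>0$ and on the right if $\chi>0$. The points of this segment whose forward orbits leave the cone through one side or the other form two disjoint, nonempty, relatively open sets. By connectedness, some orbit never leaves.

That orbit is monotone. Its limit is either an equilibrium or has $p=0$, so it is the vertex. The orbit is regular because $p$ and $m$ are bounded and $\dot W/W$ tends to $-\Delta/D$, or to $-\infty$ when $p_*=0$. If $n>0$, the convergence to the vertex is exponential, by (16). We continue the resulting branches backward in time.

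On the left branch, $p$ decreases to 0 in backward time. Otherwise the orbit would exist for all negative times and $\dot p$ would have a positive limit, by (16), which is impossible.

The right branch reaches $m=1$ in finite backward time. Otherwise $p\to\infty$ by (16), so $\sigma\dot m/m\to-N$, and $m$ would be unbounded. At the crossing $F<0$, that is, $z<N/\delta$. For $m\ge1$,
$$
\dot m/m=z-N/\delta,\qquad \dot p/p=\beta z-n,\qquad \dot z/z=\eta z-\nu .
$$
At $z=N/\delta$ we have $\dot z/z=\chi>0$, so the inequality $z<N/\delta$ persists backward. Hence $\dot m<0$ and $\dot p/p<-\chi$ at all earlier times, and $p\to\infty$ as $t\to-\infty$.

Let $\Gamma$ consist of these branches, the vertex if $p_*>0$, and $\Gamma_0$ if $\chi=0$. On $\Gamma$, the variable $p$ ranges over $(0,\infty)$.

**Case II: $\chi>0$, $\Delta=0$.** Here $\theta=\sigma=1$ and $\eta n<\rho$. Let $\Gamma$ be the ray $z=\rho/\eta$, $m>0$. It is invariant, with $\dot p/p=\dot m/m=-\chi/\eta$. It is regular because $\dot W/W=n-\rho/\eta<0$. Again $p$ ranges over $(0,\infty)$.

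**Case III: $\chi=\Delta=0$.** Then $D=0$. By (12), every point of the increasing curve $F=0$ is an equilibrium. Such a point is regular exactly when $z>n$. Let $\Gamma$ be the set of these regular points; it contains $\Gamma_0$.

If $\gamma\le0$, then $z\ge N/\delta>n$ on the whole curve, and $p$ ranges over $(0,\infty)$.

If $\gamma>0$, then $z=N\kappa m/(\alpha h(m))$ increases from 0 to $N/\delta$ as $m$ goes from 0 to 1. For $n=0$ we have $\theta=\eta=1$, all points are regular, and $X=1/p$ ranges over $\mathcal X$. For $n>0$ we have $\beta>0$, and $z\downarrow n$ at the left end of $\Gamma$. There $\mathcal E/K=E/((z-n)K)\to\infty$, so $X\to\infty$.

**Case IV: $\chi<0$.** Let $\Gamma$ consist of $\Gamma_0$ and the backward orbit of $(\bar p,1)$. This orbit is regular, since it continues along $\Gamma_0$. At $(\bar p,1)$ we have $F=-\delta\chi\bar p/\eta>0$.

As long as $F\ge0$ and $m\le1$, we claim that $\dot p>0$. There are three possibilities.

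- If $D\ge0$, then (12) gives $\dot p\ge|\chi|p$.
- If $D<0$ and $n\le0$, then $\mu\ge0$ and $\beta>0$, so $\dot p\ge\beta\kappa m/\alpha+|n|p$.
- If $D<0$ and $n>0$, then $\beta>0$ and $\Delta\ge0$. By (7), $h\ge\Lambda p$. Hence
$$
\Lambda\dot p\ge\Lambda k-nh=(\Delta l+\delta\kappa|\chi|m/\alpha)/\eta>0 .
$$

At a first zero of $F$ in backward time we would have $\dot F=-N\dot p<0$, which is impossible. So $\dot p>0$ and $\dot m>0$ along the whole orbit.

In backward time, either $p\to0$, or $p$ has a positive limit and the orbit exists for all negative times. In the latter case the three bounds force $\beta>0$, $n\ge0$ and $m\to0$. Then $l\to1$ and $\dot W/W\to n\ge0$, so
$$
\frac{\mathcal I(t)}{K(t)}=\frac1{p(t)}\int_t^\infty l(s)\frac{W(s)}{W(t)}\,ds\to\infty\qquad(t\to-\infty).
$$
Thus $X\to\infty$ at the left end of $\Gamma$ in that case.

**Lemma 7.** *In all four cases, $X$ is a continuous, strictly decreasing function of $p$ that maps $\Gamma$ onto $\mathcal X$. Regard $l,u,v,\phi,\psi$ as functions of $x=X$. They are continuous, $\phi$ is nondecreasing, and $\psi$ is continuously differentiable with $x\psi'(x)=\phi(x)\psi(x)$.*

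*Proof.* The ratios $\mathcal E/W$ and $\mathcal I/W$ are continuous along orbits and along arcs of equilibria. They are also continuous at a vertex with $p_*>0$, because $z-n\to\Delta/D>0$ there. Hence $X,u,v,\phi$ are continuous on $\Gamma$. So is $\psi$, since it is determined by the equation $\mathcal H=0$.

The ratio $I/E=\alpha l/(\eta m)$ is a nonincreasing function of $p$ on $\Gamma$. At an equilibrium, $\phi=I/E$. On a nonconstant orbit, $\phi$ is a weighted average of the future values of $I/E$, and
$$
\dot\phi=(E/\mathcal E)(\phi-I/E).
$$
Therefore $\dot\phi\,\dot p\le0$, and $\phi$ is nonincreasing in $p$ throughout $\Gamma$.

By Lemma 3(3), the factor multiplying $p^{-\eta}$ in (9) is nondecreasing in $\phi$. Three facts follow. First, $X$ is strictly decreasing in $p$, with nonzero derivative along nonconstant orbits and along smooth arcs of equilibria. Second, $X\to0$ as $p\to\infty$. Third, $X\gtrsim p^{-\eta}$, so $X\to\infty$ if $p\to0$. The other possible left ends were treated in Cases III and IV. Hence $X(\Gamma)=\mathcal X$.

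On nonconstant orbits, $x\psi'=\phi\psi$ follows from Lemma 6. On a smooth arc of equilibria, freeze the controls of one point and let $(X,\psi,\phi)$ vary along the arc. By Lemma 6, $\mathcal H$ has a maximum at the chosen point. Its differential there is
$$
(I/\mathcal E)\,d\ln X-(E/\mathcal E)\,d\ln\psi+(\dot x/x)\,d\phi=0 .
$$
Since $\dot x=0$ and $I/E=\phi$, the same formula follows. It extends to the remaining junction points by continuity. ∎

## 6 Existence of an optimal control and the optimal synthesis

By Lemmas 5 and 7, each initial state with $x_0\in\mathcal X$ determines a process that moves along $\Gamma$. Its welfare from time $t$ onward is
$$
V(t,A,S)=\rho^{-1}e^{-\rho t}U(Z\psi(x)).
$$
By Lemma 7, this function is continuously differentiable. It increases in $A$ and $S$, because $\kappa-\mu\phi>0$ and $1-\alpha+\beta\phi>0$. To compare it with the welfare of other processes we need a bound at infinity.

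**Lemma 8.** *Assume* (C) *and $\gamma\le0$. For fixed $A,S>0$, we have $\liminf_{t\to\infty}V(t,A,S)\ge0$.*

*Proof.* With $A$ and $S$ fixed, $x$ is proportional to $e^{\eta nt}$, and
$$
\frac d{dt}\ln(Z\psi)=n(\eta\phi-1+\alpha).
$$
For large $t$ we have $n\phi\ge0$. Indeed, if $n<0$, then $\chi<0$ and eventually $x\le\bar x$, where $\phi=0$. This settles the case $\gamma=0$.

For $\gamma<0$ we have $\frac d{dt}\ln|V|=\gamma\eta n\phi-\delta\nu$, which settles the case $\nu>0$. If $\nu\le0$, we are in Case I with $n,\chi>0$. Then $x\to\infty$ and $\liminf\phi\ge\phi_*:=\alpha l_*/(\eta m_*)$. By (14) and (3),
$$
\delta\nu-\gamma\eta n\phi_*=\frac{N\Delta}{\Delta+nD}>0 .
$$
Hence $V\to0$. ∎

*Proof of Theorem 1.* In view of Lemmas 1 and 2, we may assume (C). Take any process. By (11) and Lemmas 6 and 7,
$$
\int_0^{t_1}e^{-\rho t}U(c)\,dt+V(t_1,A(t_1),S(t_1))\le V(0,A_0,S_0).\tag{17}
$$
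Equality holds only if the controls equal $(l(x),u(x),v(x))$ almost everywhere on $[0,t_1]$.

If $\gamma>0$, then $V>0$, so $J\le V(0,A_0,S_0)$. If $\gamma\le0$, we perturb the endowment, as is common in consumption problems (compare [6]). Apply (17) to the same $l,R_1,R_2$ with initial stock $S_0+\varepsilon$. The terminal term is then at least $V(t_1,A_0,\varepsilon)$, so Lemma 8 gives $J\le V(0,A_0,S_0+\varepsilon)$. Letting $\varepsilon\to0$ gives the same bound as before. The process moving along $\Gamma$ attains this bound and is therefore optimal.

The same argument bounds the welfare after any time $t_1$ by $V(t_1,A(t_1),S(t_1))$. An optimal process must therefore give equality in (17) for all $t_1$, and so it uses the feedback controls. By (2), its state solves an equation $\dot x=f(x)$ with $f$ continuous.

By the construction of $\Gamma$, either $f$ has no zeros, or its zeros form an interval, possibly a single point, with $f>0$ to the left and $f<0$ to the right. Solutions are unique where $f\ne0$, and they cannot leave the zero set. Thus $x(\cdot)$ is unique, and so is the optimal process. ∎

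We can now state the optimal policy in full.

**Theorem 2 (optimal synthesis).** *Assume* (C). *The optimal process is generated by the continuous feedback $(l(x),u(x),v(x))$, $x\in\mathcal X$, of Lemma 7. Along it, $x(t)$ and $l(t)$ are monotone and $\dot c/c=g(x(t))$ almost everywhere, with $g$ given by* (6).

*There is a threshold $\hat x>0$ with the following properties. For $x\le\hat x$ we have $l=v=0$ and $g=g_0$, and $R_1$ declines at the exponential rate $\nu$. For $x>\hat x$, both $l(x)>0$ and $g(x)$ are strictly increasing. If $\chi\le0$, then $\hat x=\bar x$, given by* (13), *and $u=\nu$ for $x\le\bar x$. Exactly one of the following regimes occurs.*

**(a) Knife edge: $\chi=\Delta=0$.** *The quantities $x,l,u,v,g$ are constant in time. In particular, if $\theta=\eta=1$, $n=0$ and $L_0>\bar x$, then*
$$
l=1-\frac\alpha\sigma\Bigl(\frac{\rho}{\kappa L_0}-\gamma\Bigr),\qquad g=\frac{\kappa L_0-\rho}{\sigma}.
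$$

**(b) Research dies out: $\chi\le0$ and $(\chi,\Delta)\ne(0,0)$.** *If $x_0\le\bar x$, there is no research. If $x_0>\bar x$, then $x$ decreases to $\bar x$. It arrives in finite time if $\chi<0$, after which research stops, and only in the limit if $\chi=0$. In all cases $A$ is bounded, $\ln c$ is concave on $[0,\infty)$, and $g\to g_0<0$.*

**(c) Research persists: $\chi>0$.** *Research is active from some finite time on, and $l$ tends to the number $l_*$ in* (14). *If $D>0$, then $x$ tends to a limit $x_*>\hat x$ independent of $x_0$, and*
$$
\frac{\dot A}A\to\frac{\delta\chi}{D},\qquad u+v\to\frac\Delta D,\qquad \frac{\dot c}c\to\frac GD .
$$
*Otherwise $D=0$, and $x\to\infty$, $\dot c/c\to+\infty$.*

*Proof.* Let $\hat x$ be the value of $X$ at the point of $\Gamma$ with $m=1$. The general assertions follow from (6), (8) and Lemmas 5 and 7, since $m$ increases and $X$ decreases with $p$.

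Regime (a) is Case III. The displayed formulas follow from $F=0$ and $p=1/L_0$.

Regime (b) consists of Case IV and of Case I with $\chi=0$. While $m<1$, $p$ increases, so $g$ decreases. At $m=1$,
$$
\frac{\kappa/p-N}{\sigma}-g_0=\frac{\alpha F}{\sigma\delta p},
$$
which is positive in Case IV and zero at the vertex. Hence $g$ is nonincreasing for all time and tends to $g_0$. Boundedness of $A$ is clear if $\chi<0$ or $x_0\le\bar x$. If $\chi=0$ and $n>0$, then $l/p$ decays exponentially. If $\chi=n=0$, then $\mu>0$ and $L_0A^{-\mu}=x\to\bar x$.

Regime (c) consists of Case II and of Case I with $\chi>0$. For $D>0$, the limits are given by (15), since $u+v=z-n$ at the vertex. For $D=0$, we have $p\to0$. In Case II, $l\to1$, in agreement with (14). ∎

**Theorem 3 (sustainability).** *Assume* (C) *and $(\chi,\Delta)\ne(0,0)$. For every initial state, optimal per capita consumption tends to $+\infty$, to a finite positive limit, or to $0$, according as*
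$$
G=\kappa\,[\eta n-(1-\eta)\rho]-(1-\alpha)(1-\theta)(\rho+n)
$$
*is positive, zero or negative. If $G\ge0$ and $x_0$ is sufficiently large, its growth rate is positive at all times.*

*Proof.* In regime (b) we have $c\to0$, so we must show that $G<0$. If $D\ge0$, this follows from $G=\kappa\chi+g_0D$, because $\chi=D=0$ would imply $\Delta=0$. If $D<0$, then $\mu\ge0$ and $\beta,\gamma>0$. For $n\le0$ the definition of $G$ gives $G<0$. For $n>0$ we have $\gamma G=\rho D-\Delta<0$.

In regime (c) with $D=0$, we have $G=\kappa\chi>0$ and $g\to\infty$. With $D>0$, the growth rate converges exponentially to $G/D$, which gives the three alternatives. Finally, if $D>0$ and $x_0>x_*$, then $g$ decreases strictly to $G/D$. If $D=0$, then $x$ increases in time and $g(x)>0$ for large $x$. ∎

## 7 Summary

Under condition (C), the sign of $\chi$ decides whether research persists outside the knife-edge regime, and the sign of $G$ decides whether it suffices for growth. The curvature of utility affects existence and the rate of growth, but it does not appear in $G$. For $\theta<1$, permanent growth requires a growing population. It can occur even when $\eta<1$.

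The setting of [1] is $\sigma=1$, $n=0$, $0<\theta\le1$. There (C1) always holds. Regime (a) is the case $\theta=\eta=1$, and all other parameters fall into regime (b). Our threshold (13) is that of [1] multiplied by $L_0^\eta$, a factor we included in $x$. In regime (a), output grows exactly when $\kappa L_0>\rho$. The report [1] prints this condition as $\kappa L_0>\rho(\alpha+\kappa(1-\alpha))$, but its own optimal controls give $\dot Y/Y=\kappa L_0-\rho$ when research is active. The two conditions agree for $\kappa=1$.

Theorem 2 also adds information in that setting. Proposition 1 of [1] shows that output initially rises when $x_0$ is large. We find that $\ln Y$ is concave from every initial state, so in regime (b) output has a single peak. If $\eta<1$ and $x_0>\bar x$, the growth rate just before research stops is $\rho(\alpha/\eta-1)$. Hence output peaks at the end of the research phase exactly when $\alpha\ge\eta$.

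For $\theta>1$ and large $x_0$, an explosion of knowledge in finite time is feasible. Under (C4) it would not improve welfare even if it were admitted and credited with the maximal utility, zero, from then on. Indeed, $\psi$ is nondecreasing, so $V\to0$ at the explosion and (17) still bounds total welfare. When (C4) fails, Lemma 2 shows that no process with finite knowledge is optimal for large $x_0$. We have not determined the optimal policy for small $x_0$ in that case, and we have not treated physical capital.
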